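# Convergence of the simplex method for linear semidefinite optimization: a short proof and a missing hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhadan's primal simplex method is studied for quasi-regular semidefinite programs with a bounded initial level set. His convergence theorem is derived from a one-step estimate of the optimality gap. When the number of constraints is triangular, the theorem is obtained as stated, together with a linear rate. Otherwise it is obtained under the assumption, tacit in the original proof, that the pivot system remains nonsingular at non-optimal limit points. An example of order four shows that the statement is false without this assumption. A modified pivot that does not need the assumption is also given.

**Keywords** Semidefinite programming · Simplex method · Extreme points · Linear convergence · Counterexample

## 1 Introduction

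The feasible set of a semidefinite program usually has infinitely many extreme points. A simplex method may therefore decrease the objective forever without approaching the optimal value, and a convergence proof has to show that the steps are long enough.

Simplex-type methods for such problems were proposed by Lasserre [3] and Pataki [4]. We consider the method of Zhadan [1], a preliminary version of which appeared in [2]. Theorem 1 of [1] concerns a quasi-regular problem with a bounded initial level set. It states that the method either stops at a solution or produces an infinite sequence whose limit points are all solutions.

The only proof known to us is the one in [1]. It computes the direction explicitly, separately at regular and irregular points, and then passes to the limit in the bases, the multipliers and the eigenvalues. At the decisive step it asserts that the directions are bounded. At irregular points their formula contains an inverse matrix, and the assertion presupposes that this matrix stays nonsingular in the limit.

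Our aim is to replace that argument by a single estimate, valid at both kinds of points. All extreme points have the same rank $r$, and each new iterate is a matrix of rank less than $r$ plus an entering matrix of rank one. The norm of the entering matrix is therefore at least the $r$th eigenvalue of the new iterate, which is bounded away from zero. We never solve for the direction, and we use neither nondegeneracy nor any result of [1].

Under the hypotheses of [1], the outcome depends on the number $m$ of constraints.

- If $m$ is triangular, the theorem holds as printed. The proof needs no subsequences and gives a linear rate.
- For other $m$, the theorem holds once the tacit nonsingularity assumption is made explicit. It also holds whenever the boundedness asserted in [1] is true.
- We do not prove the printed statement for general $m$ without such an assumption, because it is false, already for $m=4$. It becomes true for every $m$ after a change in the irregular pivot.

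The scheme of the estimate is due to Kitahara and Mizuno [5], who built on Ye [6]. For linear programs they bound the gap by the most negative reduced cost, and the step by the least positive basic variable. We adapt the second bound to matrices. A lower bound on edge lengths also appears, as an assumption, in the infinite-dimensional method of Smith and Ryan [7]. Splitting a direction into a leaving and an entering part, with a line search in the current face, is an idea of Pataki [4]. The rank reduction in Sect. 3 is the standard one; see [8,9].

Section 2 bounds the gap, and Sect. 3 treats extreme points. Section 4 describes the pivot and completes the proof. The counterexample in Sect. 5 and the modified pivot in Sect. 6 are not needed for that proof.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, and put $M_1\bullet M_2=\operatorname{tr}(M_1M_2)$ and $r_\triangle=r(r+1)/2$. The column space of $M$ is $\mathcal R(M)$, and its $j$th largest eigenvalue is $\lambda_j(M)$. Vector norms are Euclidean. Semicolons stack entries in a column.

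## 2 The problem and the optimality gap

Given $C,A_1,\dots,A_m\in\mathbb S^n$ with the $A_i$ linearly independent, consider the problem

$$
\min\ C\bullet X,\qquad \mathcal A(X):=[A_1\bullet X;\dots;A_m\bullet X]=b,\qquad X\succeq0. \tag{1}
$$

Let $\mathcal F_P$ be its feasible set. We fix an extreme point $X_0$ of $\mathcal F_P$ and assume that the level set

$$
\mathcal F_P(X_0)=\{X\in\mathcal F_P:\ C\bullet X\le C\bullet X_0\}
$$

is bounded, hence compact. We also fix a solution $X_*$ and put

$$
\tau=\operatorname{tr}X_*,\qquad \gamma(X)=C\bullet(X-X_*),\qquad V(u)=C-\sum_{i=1}^m u^iA_i .
$$

Note that $C\bullet D=V(u)\bullet D$ whenever $\mathcal A(D)=0$.

Let $X$ be feasible, let $V=V(u)$ satisfy $V\bullet X=0$, and let $\theta$ be the least eigenvalue of $V$. Since $(V-\theta I_n)\bullet X_*\ge0$, we have

$$
\gamma(X)=V\bullet(X-X_*)=-V\bullet X_*\le-\theta\tau. \tag{2}
$$

## 3 Extreme points and their rank

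**Proposition 1** *Let $X\in\mathcal F_P$, and let the columns of $Q$ be an orthonormal basis of $\mathcal R(X)$. If $X$ is extreme, the map $Z\mapsto\mathcal A(QZQ^T)$ is injective on symmetric matrices. If $X$ is not extreme, some feasible point has smaller rank.*

*Proof* If $Z\ne0$ is in the kernel of the map, then $X\pm\varepsilon QZQ^T$ are feasible for small $\varepsilon$, so $X$ is not extreme.

If $X$ is not extreme, then $X\pm D$ are feasible for some $D\neq0$. Both matrices are positive semidefinite and their sum is $2X$, so both vanish on $\ker X$. Hence $D=QZQ^T$ with $Z\ne0$. Move along the line $Q^TXQ+tZ$ from $t=0$ until it first meets the boundary of the positive semidefinite cone. For that $t$, the point $X+tD$ is feasible and has smaller rank. □

In particular, the rank $r$ of an extreme point satisfies $r_\triangle\le m$. The point is *regular* if $r_\triangle=m$ and *irregular* otherwise. A feasible point $X$ is *nondegenerate* if no nonzero linear combination $S$ of the $A_i$ satisfies $SX=0$. This is the tangent space condition of [1,10], written for the orthogonal complements.

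**Definition 1** ([1]) Problem (1) is *quasi-regular* if every extreme point is nondegenerate and the rank $r$ of every irregular extreme point satisfies $r_\triangle>m-r$.

From now on the problem is quasi-regular. The rank $r$ of any extreme point then satisfies

$$
m=r_\triangle+p,\qquad 0\le p<r .
$$

Thus $r_\triangle\le m<(r+1)_\triangle$, so $r$ and $p$ are determined by $m$. The case $p=0$ occurs exactly when $m$ is triangular.

By Proposition 1, every feasible point of least rank is extreme. Consequently, *all feasible points have rank at least $r$, and those of rank $r$ are extreme.* By compactness,

$$
\delta:=\min\{\lambda_r(X):\ X\in\mathcal F_P(X_0)\}>0. \tag{3}
$$

Note that $\delta\le\lambda_r(X_*)\le\tau$.

## 4 Pivoting at regular and irregular points

Let $X\in\mathcal F_P(X_0)$ be an extreme point of $\mathcal F_P$, and let $Q$ be as in Proposition 1. One iteration of the method of [1] consists of three steps.

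1. Take the least-norm solution $u$ of $Q^TV(u)Q=0$. These $r_\triangle$ equations are independent by Proposition 1. Put $V=V(u)$, so that $V\bullet X=0$. If $V\succeq0$, stop. Otherwise let $\theta<0$ be the least eigenvalue of $V$, and let $h$ be a unit eigenvector for it.

2. Choose an $n\times p$ matrix $W$ with orthonormal columns in $\mathcal R(X)\cap h^\perp$. Find $Z\in\mathbb S^r$ and $y\in\mathbb R^p$ such that
$$
\mathcal A(\Delta X)=0,\quad\text{where}\quad \Delta X=QZQ^T+qh^T+hq^T+hh^T,\quad q=Wy. \tag{4}
$$

3. Pass to $X^+=X+\alpha\Delta X$, where $\alpha$ is the largest step that preserves feasibility.

We call (4) the *pivot system*. It has $m$ linear equations in $m$ unknowns, and its coefficients depend continuously on $(Q,h,W)$. For $p=0$ we have $q=0$, and it is system (15) of [1], which is nonsingular by Proposition 1. For $p>0$ it is system (23) of [1]. Taking $W$ orthonormal loses nothing, since only $\mathcal R(W)$ matters.

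The method is defined only when the pivot system is nonsingular. As in [1], a *sequence generated by the method* presupposes this at every iteration, and so can end only in Step 1.

**Proposition 2** *We have $C\bullet\Delta X=\theta$. The point $X^+$ is extreme and lies in $\mathcal F_P(X_0)$, and*

$$
\alpha\ge\frac{\delta}{1+\|q\|^2}.
$$

*Proof* Since $Q^TVQ=0$, $Vh=\theta h$ and $q\perp h$, we get $C\bullet\Delta X=V\bullet\Delta X=\theta<0$. The feasible part of the ray $X+t\Delta X$, $t\ge0$, thus lies in $\mathcal F_P(X_0)$, and $\alpha$ is finite.

Put $g=h+q$ and complete the square:

$$
X+t\Delta X=QM(t)Q^T+t\,gg^T,\qquad M(t)=Q^TXQ+t\,(Z-Q^Tqq^TQ). \tag{5}
$$

The quadratic form of $V$ vanishes on $\mathcal R(Q)$ but not at $h$. So $h\notin\mathcal R(Q)$, and hence $g\notin\mathcal R(Q)$. For $t\ge0$ the matrix (5) is therefore positive semidefinite exactly when $M(t)$ is. As $M(0)$ is positive definite and $\alpha$ is maximal, $M(\alpha)$ is singular. Thus

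$$
X^+=Y+\alpha\,gg^T,\qquad Y\succeq0,\qquad \operatorname{rank}Y\le r-1. \tag{6}
$$

It follows that $X^+$ has rank at most $r$ and is extreme.

Since $\dim\ker Y\ge n-r+1$, the span of $r$ leading eigenvectors of $X^+$ contains a unit vector $v$ with $Yv=0$. Then

$$
\delta\le\lambda_r(X^+)\le v^TX^+v=\alpha\,(g^Tv)^2\le\alpha\,(1+\|q\|^2).\qquad\square
$$

A subscript $k$ will denote the quantities at iteration $k$. For $p>0$ we need the pivot to remain defined in the limit, as long as the optimum has not been reached.

**(N)** *If $(\bar X,\bar Q,\bar h,\bar W)$ is a limit point of $(X_k,Q_k,h_k,W_k)$ and $\bar X$ is not a solution, then the pivot system formed with $(\bar Q,\bar h,\bar W)$ is nonsingular.*

**Theorem 1** *Let problem (1) be quasi-regular, let $\mathcal F_P(X_0)$ be bounded, and let $\{X_k\}$ be generated by the method. Then all $X_k$ are extreme points lying in $\mathcal F_P(X_0)$, and the following hold.*

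*(a) If the sequence is finite, its last point solves (1).*

*(b) If it is infinite and $m$ is triangular, then $\gamma(X_k)\le(1-\delta/\tau)^k\gamma(X_0)$, and every limit point solves (1).*

*(c) If it is infinite and (N) holds, then every limit point solves (1), whatever $m$ is.*

*Proof* The first assertion follows from Proposition 2, and (a) is (2) with $\theta\ge0$. At each pivot, Proposition 2 and (2) give

$$
\gamma(X_{k+1})=\gamma(X_k)+\alpha_k\theta_k\le\Bigl(1-\frac{\delta}{\tau\,(1+\|q_k\|^2)}\Bigr)\gamma(X_k). \tag{7}
$$

For triangular $m$ we have $q_k=0$, which proves (b).

In general the gaps decrease to some $\bar\gamma\ge0$, and every limit point has gap $\bar\gamma$. Suppose $\bar\gamma>0$. Then (7) forces $\|q_k\|\to\infty$. But the bounded sequence $(X_k,Q_k,h_k,W_k)$ has a convergent subsequence, and by (N) the solutions of (4) converge along it. This contradiction proves (c). □

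The proof is now complete. The next two remarks only relate (N) to the formulation in [1].

*Remark 1* The limits in (N) are legitimate data for an iteration at $\bar X$. Indeed, $\mathcal R(\bar X)\subseteq\mathcal R(\bar Q)$, so $\bar X$ is extreme and the two spaces coincide. The least-norm solution of independent linear equations is continuous in their coefficients. Hence $V_k$ tends, along the subsequence, to the matrix of Step 1 at $\bar X$. The vector $\bar h$ is an eigenvector for its least eigenvalue, which is negative by (2). The conditions on $W_k$ also pass to the limit. So (N) can fail only if the method is undefined, for a legitimate choice of data, at some non-optimal extreme point in $\mathcal F_P(X_0)$.

*Remark 2* In (c), one may replace (N) by the property asserted in [1], that $\Delta X_k$ is bounded along a subsequence. Suppose $\bar\gamma>0$, and refine that subsequence so that the data converge. With $P_k=I_n-Q_kQ_k^T$, formula (5) gives

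$$
\Delta X_kP_kh_k=\|P_kh_k\|^2g_k .
$$

By Remark 1, $\bar h\notin\mathcal R(\bar Q)$, so $P_kh_k$ has a nonzero limit. Then $g_k$ is bounded along the subsequence, contrary to $\|q_k\|\to\infty$.

## 5 Stalling at an irregular point

We now show that (N) cannot be omitted. Take $n=m=4$ and consider the following problem, in which subscripts denote entries:

$$
\begin{gathered}
\min\ 2X_{33}-2X_{13},\\
X_{11}=1,\quad X_{22}=1,\quad \sqrt2\,X_{12}=0,\quad X_{33}+X_{44}=1,\quad X\succeq0 .
\end{gathered}\tag{8}
$$

Here $\sum u^iA_i=\operatorname{diag}(U,sI_2)$ with $U\in\mathbb S^2$ and $s\in\mathbb R$, and $\|u\|^2=U\bullet U+s^2$.

All hypotheses of [1] hold. The feasible set is bounded, since $\operatorname{tr}X=3$. Every feasible matrix has leading block $I_2$, and $r_\triangle\le4$, so all extreme points have rank $r=2$, with $p=1$. If $\operatorname{diag}(U,sI_2)X=0$ for a feasible $X$, the diagonal blocks give $U=0$ and $s=0$. Hence (8) is quasi-regular.

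The feasible matrix whose only nonzero entries are

$$
X_{11}=X_{22}=1,\qquad X_{13}=X_{31}=\tfrac12,\qquad X_{33}=\tfrac14,\qquad X_{44}=\tfrac34
$$

has value $-\frac12$. The vector $u=[-\frac12;0;0;0]$ satisfies $V(u)\succeq0$ and $b^Tu=-\frac12$. So (8) and its dual both have solutions, with value $-\frac12$.

For a unit vector $x=[x_1;x_2]$, the matrix

$$
X(x)=\begin{bmatrix}I_2&x&0\\x^T&1&0\\0&0&0\end{bmatrix}
$$

is an extreme point with value $2-2x_1\ge0$.

**Proposition 3** *Let $x_2\ne0$. At $X(x)$ the method does not stop, the pivot system is nonsingular, and the next point is uniquely determined. It has the form $X(x^+)$ with $\|x^+\|=1$ and $x_2^+\ne0$. Consequently, the sequence starting from $X([0;1])$ is infinite, and none of its limit points solves (8).*

*Proof* *Step 1.* Put $e=[1;0]$. The columns of $[I_2;x^T;0]$ span $\mathcal R(X(x))$, so the equation for $u$ reads

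$$
U=(2-s)xx^T-ex^T-xe^T .
$$

The quantity $U\bullet U+s^2$ is least when $s=x^TUx$, that is, when $s=1-x_1$. With $\sigma=1+x_1$ we obtain

$$
V=\operatorname{diag}\bigl(\nu d^T+d\nu^T,\ x_1-1\bigr),\qquad \nu=[-x;1],\qquad d=\bigl[\tfrac\sigma2x-e;\ \tfrac\sigma2\bigr].
$$

Here $\|\nu\|^2=2$, $\nu^Td=x_1$ and $\mu:=\|\nu\|\,\|d\|=\sqrt{3-x_1^2}>1$. The eigenvalues of $V$ are $x_1\pm\mu$, $0$ and $x_1-1$. The least one is $\theta=x_1-\mu$, which is negative and simple.

Its eigenvector has zero fourth coordinate. That coordinate therefore takes no part in the pivot, and we omit it. The vector $h$ is proportional to $\mu\nu-2d$, whence

$$
\nu^Th\ne0,\qquad d^Th=-\tfrac\mu2\,\nu^Th. \tag{9}
$$

*Step 2.* We have $\mathcal R(Q)=\nu^\perp$. Thus $\mathcal R(Q)\cap h^\perp=\{\nu,d\}^\perp$ is the line spanned by

$$
\omega=[\sigma x_2;\ 1-\sigma x_1;\ x_2],
$$

and $\mathcal R(W)$ must be this line.

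The matrix $J=\operatorname{diag}(-xx^T,1)$ is a linear combination of the truncated $A_i$. It satisfies $Q^TJQ=0$ and $J\omega=x_2\nu$. A solution of the homogeneous pivot system therefore has $h^TJq=0$. Since $h^TJ\omega=x_2\,\nu^Th\ne0$, this gives $q=0$, and then $Z=0$ by Proposition 1. So the system is nonsingular.

*Step 3.* By Proposition 2 the next point has rank two. Its fourth row is zero, so it equals $X(x^+)$ for a unit vector $x^+$.

Write $g=h+q=[a;g_3]$ with $a=[g_1;g_2]$. From (5),

$$
0=J\bullet\Delta X=g^TJg=(g_3-x^Ta)(g_3+x^Ta).
$$

The first factor is $\nu^Tg=\nu^Th\ne0$, so $x^Ta=-g_3$. Hence $\nu^Th=2g_3$ and $d^Th=d^Tg=-g_1$. Now (9) yields $g_1=\mu g_3\ne0$.

By (6), $g\in\mathcal R(X(x^+))$, that is, $g_3=a^Tx^+$. If $x_2^+=0$, then $g_3=\pm g_1$, which is impossible because $\mu>1$.

By induction the sequence is infinite. All its values are nonnegative, while the optimal value is $-\frac12$. □

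Deleting the fourth row and column from (8) gives a quasi-regular problem with the same iterates and the unique solution $X(e)$, truncated. A non-optimal limit point there would have $0\le x_1<1$, and hence $x_2\ne0$. So (N) holds for the smaller problem, by Remark 1 and Step 2 above, and Theorem 1(c) gives $X_k\to X(e)$.

In problem (8), then, the iterates converge to the best point with $X_{44}=0$. Any further improvement needs the fourth coordinate, which the least-norm multiplier never selects.

## 6 A modified pivot

Assumption (N) can be avoided by letting the entering matrix have any rank. At an extreme point $X\in\mathcal F_P(X_0)$, find a minimizer $(Z,H)$ of

$$
\theta=\min\bigl\{C\bullet(QZQ^T+H):\ \mathcal A(QZQ^T+H)=0,\ H\succeq0,\ \operatorname{tr}H=1\bigr\}. \tag{10}
$$

If $\theta\ge0$, stop. Otherwise take the largest $\alpha$ for which $Y=X+\alpha QZQ^T\succeq0$, and put $X'=Y+\alpha H$. If $X'$ is not extreme, apply the rank reduction of Proposition 1 repeatedly, each time moving in a direction $D$ whose sign is chosen so that $C\bullet D\le0$. The resulting extreme point is the next iterate.

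For $p=0$, every $H$ admits a matching $Z$, and the objective in (10) equals $V\bullet H$. Then $H=hh^T$ is a minimizer, and we recover the original pivot. For $p>0$, eliminating $Z$ leaves a semidefinite program with $p+1$ constraints, which takes the place of the eigenvalue computation.

**Theorem 2** *Let problem (1) be quasi-regular and let $\mathcal F_P(X_0)$ be bounded. Then every iteration of the modified method is defined, and $\gamma(X_k)\le(1-\delta/\tau)^k\gamma(X_0)$. The method either stops at a solution or generates an infinite sequence whose limit points are all solutions.*

*Proof* The feasible set of (10) is compact by the injectivity in Proposition 1. It contains the pair with $H=X_*/\tau$ and $QZQ^T=-X/\tau$. So the minimum exists and $\theta\le-\gamma(X)/\tau$. In particular, the method stops only at a solution.

Let $\theta<0$. No move of the iteration increases the objective, so all moves stay in the bounded set $\mathcal F_P(X_0)$ and have finite length. Hence $\operatorname{rank}Y<r$, and each rank reduction succeeds. Choosing $v$ for $X'$ as in the proof of Proposition 2, we get

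$$
\delta\le v^TX'v=\alpha\,v^THv\le\alpha .
$$

The new gap is therefore at most $\gamma(X)+\alpha\theta\le(1-\delta/\tau)\gamma(X)$. □

## 7 Conclusion

For a quasi-regular problem with a bounded initial level set, the convergence analysis of the method reduces to inequality (7). It gives the theorem of [1], with a linear rate, when $m$ is triangular. For other $m$ it gives the theorem provided that the pivot remains defined at non-optimal limit points. Problem (8) shows that this proviso cannot be dropped for the original method. The modified pivot (10) removes it, at the price of a more expensive choice of the entering matrix.
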